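# On Estimation of the Relative Risk and Risk Difference under an Unknown Monotone Nuisance Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for the relative risk and risk difference are usually completed by a linear model for a nuisance parameter, such as the log odds product. We study what can be achieved when this parameter is an *unknown* increasing function of the risks. In fixed dimension, under positivity, boundedness and nondegeneracy conditions, we estimate the effect coefficients with error $O(n^{-1/K})$ for an exposure with $K$ levels. No smoothness or propensity score model is needed. For a binary exposure this is the parametric rate, and it also holds if, instead, the propensity score can be estimated at that rate. When each of the $K-1$ effects may have its own modifier, the exponent $1/K$ is optimal, even among smooth variation independent nuisance parameters. For a binary exposure with effect modification, we also rule out uniform asymptotic normality at the root-$n$ scale and, if monotonicity is dropped, uniform consistency.

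## 1 Introduction

The relative risk (RR) and risk difference (RD) are collapsible and easy to interpret, but a model for either one leaves the outcome distribution undetermined. Let $Y$ be a binary outcome, $A$ a binary exposure and $V$ a vector of covariates, and put $p_a(v)=P(Y=1\mid A=a,V=v)$. Write $\theta$ for either $\log(p_1/p_0)$ or $\operatorname{arctanh}(p_1-p_0)$. Richardson, Robins and Wang (2017), henceforth RRW, specify
$$
\theta(V)=\alpha^TW,\qquad \phi\{p_0(V),p_1(V)\}=\beta^TZ, \tag{1.1}
$$
where $W$ and $Z$ are known functions of $V$, and $\phi=\operatorname{logit}p_0+\operatorname{logit}p_1$ is the log odds product. This $\phi$ is variation independent of $\theta$. Their doubly robust estimator of $\alpha$ is root-$n$ consistent if either the model for $\phi$ or a propensity score model is correct. Yin et al. (2022) extend the parameterization of the RR to exposures with several levels.

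As RRW observe, many other functions $\phi$ would give a valid parameterization. Each makes (1.1) a different assumption, and subject-matter knowledge will rarely say which is right. A wrong choice generally causes bias when the propensity score model also fails, even if $Z$ contains the right variables. This raises three questions.

**(I) Must $\phi$ be chosen?** Can one estimator achieve the root-$n$ rate under all reasonable choices at once?

**(II) Does the number of exposure levels matter?** With $\phi$ known, the outcome model is parametric for any number of levels.

**(III) Where does such robustness end?** Can all smooth variation independent choices be covered, and does uniform asymptotic normality survive?

We work under the boundedness, nondegeneracy and positivity conditions (2.2) below, and require only that $\phi$ increase when all the risks increase. For a binary exposure we construct an estimator that has root-$n$ error uniformly over all such $\phi$ and is doubly robust (Theorem 3.2). For $K$ exposure levels and $K-1$ effect modifiers, the minimax rate is $n^{-1/K+o(1)}$ (Theorems 3.2 and 4.1). In that setting, ignorance of $\phi$ costs nothing in rate if and only if the exposure is binary. With one effect modifier, both parts of (III) have negative answers (Theorems 4.2 and 4.3).

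To our knowledge this model has not been studied before. Root-$n$ theory for monotone single-index regression, such as Balabdaoui et al. (2019), assumes a smooth link and a covariate density. Here we assume neither, and the baseline risk depends on the effect indices as well as on $\beta^TZ$.

The closest general methods balance an outcome class without modeling the propensity score (Hirshberg and Wager, 2021; Gu et al., 2026). For a well-specified partially linear model, Gu et al. obtain an error of $n^{-1/2}$ plus the squared critical radius of the class. Our baseline risk has about $\delta^{-K}$ free values at resolution $\delta$, so we would expect adaptations of these methods to reach $n^{-1/K}$ up to logarithms. However, $K=2$ is the critical case in which the entropy integral diverges. Obtaining the exact parametric rate there takes a different argument, and general upper bounds do not show that the exponent $1/K$ is necessary.

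Several ingredients are borrowed. We match on a prognostic score (Hansen, 2008), fit it by pairwise comparisons (Han, 1987; Manski, 1987), and use the transformed outcome in RRW's estimating equation. The lower bounds use mixtures over many cells, as in Robins and Ritov (1997) and Robins et al. (2009), together with a construction of Jakobsen (2015).

Section 2 defines the model, Section 3 gives the estimator, Section 4 states the lower bounds, and Section 5 discusses what remains open. All proofs are in the supplementary materials that follow the references.

## 2 An ordinal nuisance model

From now on $A\in\{0,\dots,K-1\}$ with $K\ge2$. Let $e_a(v)=P(A=a\mid V=v)$ and $p=(p_0,\dots,p_{K-1})$. Let $\theta_a=\log(p_a/p_0)$ for the RR and $\theta_a=\operatorname{arctanh}(p_a-p_0)$ for the RD. Every result holds for both measures. We observe $n$ independent copies of $(V,A,Y)$, with $W\in\mathbb R^q$ and $Z\in\mathbb R^d$, $d\ge 1$, and assume
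$$
\theta_a(V)=\alpha_a^TW,\qquad a=1,\dots,K-1. \tag{2.1}
$$
Put $\|\alpha\|=\max_a\|\alpha_a\|$. For a known $\sigma\in(0,1)$, let $\mathcal M$ be the set of laws satisfying (2.1) and, almost surely,
$$
\|W\|\le1/\sigma,\quad \|\alpha\|\le1/\sigma,\quad E(WW^T)\succeq\sigma I,\quad e_a(V)\ge\sigma,\quad \sigma\le p_a(V)<1. \tag{2.2}
$$
The distribution of $Z$ is unrestricted.

Call $\phi:(0,1)^K\to\mathbb R$ *monotone* if $\phi(p)<\phi(p')$ whenever $p_a<p'_a$ for all $a$. If $\phi\{p(V)\}=\beta^TZ$ for a monotone $\phi$, then for all $v,v'$ in a set of probability one,
$$
p_a(v)<p_a(v')\ \text{ for all }a\quad\Longrightarrow\quad\beta^Tz(v)<\beta^Tz(v'), \tag{2.3}
$$
where $Z=z(V)$. The *ordinal model* $\mathcal O$ consists of the laws in $\mathcal M$ that satisfy (2.3) for some $\beta$. It says that a person who is at higher risk than another under every exposure has the higher score.

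Call $\phi$ *smoothly variation independent* if $p\mapsto(\theta,\phi)$ is a $C^\infty$ diffeomorphism onto $\Theta\times\mathbb R$, where $\Theta$ is the range of $\theta=(\theta_1,\dots,\theta_{K-1})$. Let $\mathcal S$ consist of the laws in $\mathcal M$ with $\phi\{p(V)\}=\beta^TZ$ for some $\beta$ and some such $\phi$ with positive partial derivatives. Then $\mathcal S\subset\mathcal O$. We prove upper bounds over $\mathcal O$ and lower bounds over $\mathcal S$.

Two comments may help. First, subject to (2.2), $\mathcal O$ contains the odds product model and the generalized odds product model of Yin et al. It also contains every model in which the baseline risk, an exposed risk or an average of the risks is linear in $Z$ after a strictly increasing link. On a L'Abbé plot, the contours of $\phi$ may be any family of downward sloping curves.

Second, (2.3) orders the baseline risks of people with similar effects:
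$$
\beta^Tz(v)\le\beta^Tz(v'),\quad \max_a|\theta_a(v)-\theta_a(v')|\le\delta\quad\Longrightarrow\quad p_0(v)\le p_0(v')+\delta. \tag{2.4}
$$
Indeed, (2.3) gives $p_a(v)\le p_a(v')$ for some $a$. For the RR this yields $p_0(v')\ge e^{-\delta}p_0(v)\ge p_0(v)-\delta$. For the RD, use that $\tanh$ is 1-Lipschitz.

## 3 Semiparametric estimation

If $\alpha$ and $\beta$ were known, (2.4) would suggest grouping units by their effects, sorting each group by $\beta^TZ$, and pairing neighbors. But $\beta$ need not be identified, and a small error in it can change every pair. We therefore sort in stages. At each stage we fit a new direction and trim the ends of each block, which keeps the sorting errors summable.

Suppose the units are divided into at most $N$ groups on the basis of their covariates. Write $i\prec_b l$ if $(b^TZ_i,i)$ precedes $(b^TZ_l,l)$ lexicographically. A block of units $B$ has *level* $j$ if $2^j\le|B|<2^{j+1}$. Fix $\eta\in(0,1)$. Put $t_j=\lceil2^{7j/8}\rceil$ for $j\ge j_0$ and $t_j=1$ for $j<j_0$, where $j_0=j_0(\eta)\ge2$ is so large that
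$$
4t_j+3\le2^{j-1}\quad(j\ge j_0),\qquad 2^{2-j_0}+\sum_{j\ge j_0}(4t_j+2)2^{-j}\le\eta. \tag{3.1}
$$
Start with the nonempty groups as blocks. For $j=\lfloor\log_2n\rfloor$ down to $j_0$, process all current blocks of level $j$ as follows.

1. Independently from each block $B$, draw a uniformly random ordered pair $(I_B,J_B)$ of distinct units.
2. Choose $\hat b_j\in\mathbb R^d$ to maximize
$$
S_j(b)=\sum_B1\{A_{I_B}=A_{J_B}=0\}\,(Y_{J_B}-Y_{I_B})\,1\{I_B\prec_bJ_B\}.
$$
3. Remove the drawn pair from each block and sort the rest by $\prec_{\hat b_j}$. Discard the first $2t_j$ and last $2t_j$ units. Cut the remainder into two consecutive blocks whose sizes differ by at most one.

At the end, pair the units of each remaining block in order of their labels, leaving out at most one.

**Theorem 3.1.** *The procedure leaves at most $N+\eta n$ units unmatched and never inspects $(A_i,Y_i)$ for a matched unit. If the law is in $\mathcal O$ and each $\theta_a(V_i)$ varies by at most $\delta$ within each group, then, conditionally on the covariates,*
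$$
E\sum_{\text{pairs }\{i,l\}}|p_0(V_i)-p_0(V_l)|\le C\{N+(dn)^{1/2}+n\delta\},
$$
*where $C$ depends only on $\sigma$ and $\eta$.*

We now use the pairs to improve a pilot value $\tilde\alpha$. Let $\hat e_a$ be working propensity scores with values in $[\sigma,1]$, computed from separate data. Constants are allowed.

Given a sample of size $n$ and a small $\varepsilon>0$, partition the ball $\{\|w\|\le1/\sigma\}$ into finitely many sets of diameter at most $\varepsilon$. Group the units by the set containing $W_i$ and by the integers $\lfloor n^{1/K}\tilde\alpha_a^TW_i\rfloor$, $a=1,\dots,K-1$. Match them as above with $\eta=\sigma^3/8$.

Let $H(y,t)=ye^{-t}$ for the RR and $H(y,t)=y-\tanh t$ for the RD. With $\bar W_{il}=(W_i+W_l)/2$, define
$$
U_a(x)=\sum_{(i,l)}\bar W_{il}\,\frac{1\{A_i=a,\ A_l=0\}}{\hat e_a(V_i)\hat e_0(V_l)}\,\{H(Y_i,x^T\bar W_{il})-Y_l\}, \tag{3.2}
$$
where each matched pair is counted in both orders. Since $H$ is nonincreasing in $t$, $-U_a$ is the gradient of a convex function. The update $\alpha_a^+$ minimizes that function over $\|x\|\le1/\sigma$.

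The estimator $\hat\alpha$ starts from $\tilde\alpha=0$ and applies this update successively to disjoint subsamples of sizes $2,4,8,\dots$, for as long as the data allow.

**Theorem 3.2.** *There are $\varepsilon>0$ and $C<\infty$, depending only on $(K,q,\sigma)$, for which the following hold.*

*(a) For every law in $\mathcal O$, whatever the working propensity scores,*
$$
E\|\hat\alpha-\alpha\|\le C\{n^{-1/K}+(d/n)^{1/2}\}.
$$

*(b) For every law in $\mathcal M$, with $\rho=E\max_a|\hat e_a(V)-e_a(V)|$,*
$$
E\|\hat\alpha-\alpha\|\le C(n^{-1/K}+\rho).
$$

*In particular, for $K=2$ and fixed $d$, the error is $O(n^{-1/2})$ if either the ordinal model holds or $\rho=O(n^{-1/2})$.*

The last condition holds for a correct logistic propensity score model, fitted on half the data, with bounded nondegenerate regressors and a compact parameter set. Under these conditions, the root-$n$ guarantee in RRW's union model extends from the odds product to all monotone nuisance parameters simultaneously.

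**Remark 3.1.** For $K=2$, let $\hat\alpha_{DR}$ be RRW's estimator and let $M_n\to\infty$. Report $\hat\alpha_{DR}$ if it is within $M_nn^{-1/2}$ of $\hat\alpha$, and $\hat\alpha$ otherwise. Wherever both are root-$n$ consistent, this rule equals $\hat\alpha_{DR}$ with probability tending to one, and so keeps its influence function and local efficiency. Its error never exceeds that of $\hat\alpha$ by more than $M_nn^{-1/2}$.

**Remark 3.2.** If $W\equiv1$, the proof applies with one group and $\delta=0$, and gives error $O\{(d/n)^{1/2}\}$ over $\mathcal O$ for every $K$. The term $n^{-1/K}$ is due to effect modification.

## 4 Lower bounds

In this section $V=(W,Z)$, $Z$ is scalar, and $W=(1,w_1,\dots,w_{K-1})^T$. We take $\sigma\le\sigma_K$ for a sufficiently small constant $\sigma_K>0$. Infima are over all estimators, including randomized ones.

**Theorem 4.1.** *Let $K\ge2$.*

*(a) For every $\epsilon>0$ there is $c=c(K,\epsilon)>0$ such that, for all $n$,*
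$$
\inf_{\hat\alpha}\sup_{\mathcal S}E\|\hat\alpha-\alpha\|\ge c\,n^{-1/K-\epsilon}.
$$

*(b) The lower bound $c(K)\,n^{-2/(K+2)}$ holds even if $V$ is known to be uniform on a regular grid, which depends on $n$.*

Together with Theorem 3.2, this shows that the minimax rate over both $\mathcal S$ and $\mathcal O$ is exactly $n^{-1/2}$ for $K=2$ and is $n^{-1/K+o(1)}$ in general. By part (b), the failure of root-$n$ estimation for $K\ge3$ does not depend on irregular covariate distributions.

The binary case lies on the boundary: the rate is parametric, but a bias of the same order cannot be removed uniformly.

**Theorem 4.2.** *Let $K=2$ and let $\alpha_{10}$ be the intercept in (2.1). There are no estimators $\hat\alpha_{10}$, positive standard errors $\hat s$ and constant $L$ such that*
$$
\sup_{\mathcal S}P(\hat s>Ln^{-1/2})\to0
\quad\text{and}\quad
\sup_{\mathcal S}\sup_x\left|P\left(\frac{\hat\alpha_{10}-\alpha_{10}}{\hat s}\le x\right)-\Phi(x)\right|\to0,
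$$
*where $\Phi$ is the standard normal distribution function.*

Conservative confidence sets of radius $O(n^{-1/2})$ do exist, by Theorem 3.2 and Markov's inequality. The last result shows that variation independence cannot replace monotonicity.

**Theorem 4.3.** *Let $K=2$, and enlarge $\mathcal S$ by allowing every smoothly variation independent $\phi$. The minimax risk over the enlarged class is bounded below by a positive constant that does not depend on $n$.*

## 5 Discussion

A specific nuisance parameter is needed to write down a likelihood. For root-$n$ estimation of the RR or RD of a binary exposure, under (2.2), it is enough that some linear score orders people correctly whenever their risks are ordered under both exposures. With three or more exposure levels and separately modified effects, the functional form of $\phi$ carries information that determines the rate.

Our estimator establishes what is attainable and is not proposed for routine use. Its constants are very large, and step 2 is a combinatorial optimization, polynomial in $n$ for fixed $d$. For $K\ge3$ we have determined the exponent but not the subpolynomial factor. The laws used for Theorem 4.1(a) have very unevenly spaced values of $Z$, and we have not determined the optimal rate for regular designs. Finally, Theorem 4.2 concerns uniform convergence and does not exclude asymptotic normality at each fixed smooth $\phi$.

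---

# Supplementary Materials

## S1 Proof of Theorem 3.1

*Unmatched units.* By (3.1), the two children of a block of level $j$ have sizes in $[2^{j-2},2^j)$. Hence every final block has level below $j_0$. There are $n_j\le n2^{-j}$ blocks processed at level $j$, and each loses $4t_j+2$ units. A final block is either an original group or has at least $2^{j_0-2}$ units, so the final pairing omits at most $N+n2^{2-j_0}$ units. The bound $N+\eta n$ follows from (3.1). Only the drawn pairs have their exposures and outcomes inspected, and they are removed.

*A potential function.* Condition on the covariates, and let $\beta$ satisfy (2.3). Define
$$
f_i=\max\{p_0(V_l):\ l\text{ is in the group of }i,\ l\preceq_\beta i\}.
$$
Within each group $f$ is nondecreasing along $\prec_\beta$. By (2.4),
$$
0\le f_i-p_0(V_i)\le\delta. \tag{S1}
$$
For $u\in[0,1]$, call unit $i$ *high* if $f_i>u$ and *low* otherwise. A block of level $j$ is *mixed at $u$* if it contains at least $t_j$ high units and at least $t_j$ low units. Let $\lambda(B)$ be the Lebesgue measure of the set of $u$ at which $B$ is mixed, and let $\Lambda$ be the sum of $\lambda(B)$ over the current blocks.

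Initially $\Lambda\le N$. A final block has threshold 1, so $\lambda(B)=\max_Bf-\min_Bf$, and it has fewer than $2^{j_0}$ units. Therefore
$$
\sum_{\text{pairs}}|p_0(V_i)-p_0(V_l)|\le2^{j_0}\Lambda_{\rm final}+n\delta. \tag{S2}
$$

*Effect of one split.* Let $B$ have level $j\ge j_0$ and put $t=t_{j-2}$. This is at most the threshold of $B$ and of either child. Let $D_B(u)$ count the pairs $i\prec_{\hat b_j}l$ in $B$ with $i$ high and $l$ low. We claim that
$$
\#\{\text{children mixed at }u\}\le1\{B\text{ mixed at }u\}+2D_B(u)/t^2. \tag{S3}
$$
The count on the left exceeds the indicator in only two cases, and it suffices to show that $D_B(u)\ge t^2$ in each.

- Both children are mixed. Then the first has at least $t$ high units, which precede at least $t$ low units in the second.
- A child is mixed but $B$ is not. Suppose $B$ has fewer than $t_j$ high units. Then the $2t_j$ units discarded at the top include at least $t_j$ low units, all preceded by the $t$ or more high units of that child. If instead $B$ has fewer than $t_j$ low units, argue symmetrically with the units discarded at the bottom.

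This proves (S3). Integrating over $u$, the split raises $\Lambda$ by at most $2R_B(\hat b_j)/t_{j-2}^2$, where
$$
R_B(b)=\sum_{i,l\in B:\ i\prec_bl}(f_i-f_l)_+=\sum_{i,l\in B:\ i\prec_bl,\ l\prec_\beta i}(f_i-f_l).
$$

*Sorting error.* Condition also on everything done before level $j$. Units in the current blocks have not been inspected, so their $(A_i,Y_i)$ are independent with their original conditional laws. Thus $S_j(b)$ is a sum of $n_j$ independent terms bounded by 1. Write $\bar S_j(b)$ for its conditional mean.

For $i<l$, the event $i\prec_bl$ is $\{b^T(Z_l-Z_i)\ge0\}$. For $i>l$ it is the complement of $\{b^T(Z_i-Z_l)\ge0\}$. The sets $\{(i,l):i\prec_bl\}$ therefore have VC dimension at most $d$. Symmetrization and the VC entropy bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6), which require only independence of the summands, give
$$
E\sup_b|S_j(b)-\bar S_j(b)|\le C(dn_j)^{1/2}.
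$$
Since $S_j(\hat b_j)\ge S_j(\beta)$, it follows that $E\{\bar S_j(\beta)-\bar S_j(\hat b_j)\}\le2C(dn_j)^{1/2}$. On the other hand, by (S1), for every $b$,
$$
\begin{aligned}
\bar S_j(\beta)-\bar S_j(b)
&=\sum_B\frac{2}{|B|(|B|-1)}\sum_{i,l\in B:\ i\prec_bl,\ l\prec_\beta i}e_0(V_i)e_0(V_l)\{p_0(V_i)-p_0(V_l)\}\\
&\ge2\sigma^24^{-j-1}\sum_BR_B(b)-n_j\delta .
\end{aligned}
$$
Hence $E\sum_BR_B(\hat b_j)\le C4^j\{(dn)^{1/2}2^{-j/2}+n\delta2^{-j}\}$.

For $j\ge j_0$ we have $t_{j-2}^2\ge c\,2^{7j/4}$, with $c$ depending only on $j_0$. The expected increase of $\Lambda$ at level $j$ is thus at most
$$
C\{(dn)^{1/2}2^{-j/4}+n\delta2^{-3j/4}\}.
$$
Summing over $j$ and using (S2) completes the proof. ∎

## S2 Proof of Theorem 3.2

Constants $c$ and $C$ depend only on $(K,q,\sigma)$, while $C_\varepsilon$ may also depend on $\varepsilon\le\sigma^2/4$. We first analyze one update on a sample of size $n$, conditionally on $\tilde\alpha$ and $\hat e$, which are independent of that sample.

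*The groups.* There are at most $N=C_\varepsilon n^{1-1/K}$ groups. Writing $\alpha_a=\tilde\alpha_a+(\alpha_a-\tilde\alpha_a)$ shows that, within a group,
$$
|\alpha_a^T(W_i-W_l)|\le\delta:=n^{-1/K}+\varepsilon\|\tilde\alpha-\alpha\|.
$$
We may assume $N\le\eta n$. Otherwise $n$ is bounded in terms of $\varepsilon$, and (S6) below holds on enlarging $C_\varepsilon$.

*Curvature.* Let $G_a=\sum_{(i,l)}1\{A_i=a,A_l=0\}\,Y_i\,\bar W_{il}\bar W_{il}^T$. For $|t|\le\sigma^{-2}$ we have $-\partial_tH(y,t)\ge cy$, and the inverse probability weights in (3.2) are at least 1. So for $\|x\|\le1/\sigma$,
$$
(x-\alpha_a)^T\{U_a(\alpha_a)-U_a(x)\}\ge c\,(x-\alpha_a)^TG_a(x-\alpha_a).
$$
The first-order condition for $\alpha_a^+$ gives $(\alpha_a^+-\alpha_a)^TU_a(\alpha_a^+)\ge0$. Therefore
$$
c\,\lambda_{\min}(G_a)\,\|\alpha_a^+-\alpha_a\|\le\|U_a(\alpha_a)\|. \tag{S4}
$$

Since $\|\bar W_{il}-W_i\|\le\varepsilon/2$ and at most $2\eta n$ units are unmatched,
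$$
\sum_{(i,l)}\bar W_{il}\bar W_{il}^T\succeq\sum_{i=1}^nW_iW_i^T-\left(\frac\varepsilon\sigma+\frac{2\eta}{\sigma^2}\right)nI\succeq\sum_{i=1}^nW_iW_i^T-\frac{\sigma n}2I .
$$
By Chebyshev's inequality the right side is at least $(\sigma n/4)I$, except with probability $C/n$.

Let $\mathcal F$ be generated by the covariates and the history of the matching. Given $\mathcal F$, the matched units are independent with their original conditional laws. So $G_a$ is a sum of bounded independent contributions from the unordered pairs, and its conditional mean is at least $\sigma^3\sum_{(i,l)}\bar W_{il}\bar W_{il}^T$. A second use of Chebyshev's inequality gives
$$
P\{\lambda_{\min}(G_a)<\sigma^4n/8\}\le C/n. \tag{S5}
$$

*The estimating function at the truth.* By (2.1), $E\{H(Y_i,\alpha_a^TW_i)\mid V_i,A_i=a\}=p_0(V_i)$. Replacing $W_i$ by $\bar W_{il}$ changes this by at most $C\delta$. Put
$$
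\omega_{il}=\frac{e_a(V_i)e_0(V_l)}{\hat e_a(V_i)\hat e_0(V_l)} .
$$
The unordered pair $\{i,l\}$ then contributes
$$
\bar W_{il}\,(\omega_{il}-\omega_{li})\,\{p_0(V_i)-p_0(V_l)\}+O(\delta)
$$
to $E\{U_a(\alpha_a)\mid\mathcal F\}$. With $\rho_i=\max_{a'}|\hat e_{a'}(V_i)-e_{a'}(V_i)|\le1$, both $\omega_{il}$ and $\omega_{li}$ are within $C(\rho_i+\rho_l)$ of 1. The conditional variance of $U_a(\alpha_a)$ is $O(n)$, so
$$
E\|U_a(\alpha_a)\|\le C\Big\{n^{1/2}+n\delta+E\sum_{\text{pairs}}(\rho_i+\rho_l)\,|p_0(V_i)-p_0(V_l)|\Big\}.
$$
In case (a), Theorem 3.1 bounds the last term by $C\{N+(dn)^{1/2}+n\delta\}$. In case (b), it is at most $n\rho$ after averaging over $\hat e$.

Let $s_n=(d/n)^{1/2}$ in case (a) and $s_n=\rho$ in case (b). Combining the last display with (S4), (S5) and $\|\alpha^+-\alpha\|\le2/\sigma$, we obtain
$$
E\|\alpha^+-\alpha\|\le C_1\varepsilon\,E\|\tilde\alpha-\alpha\|+C_\varepsilon(n^{-1/K}+s_n), \tag{S6}
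$$
where $C_1$ does not depend on $\varepsilon$.

*Iteration.* Fix $\varepsilon=\min\{\sigma^2/4,\,1/(2C_1)\}$, and let $n$ again denote the total sample size. The last subsample has size $2^J\ge n/4$. Iterating (S6),
$$
E\|\hat\alpha-\alpha\|\le2^{-J}/\sigma+C\sum_{j=1}^J2^{-(J-j)}(2^{-j/K}+s_{2^j}).
$$
Since $1/K\le1/2$, the sum is at most a constant times its last term. This proves both parts. ∎

## S3 A family of laws in $\mathcal S$

In the remaining sections, constants depend only on $K$ unless indicated.

**Lemma S1.** *Let $p^1,\dots,p^m\in(0,1)^K$ and $z_1,\dots,z_m\in\mathbb R$ be such that $z_i<z_l$ whenever $i\ne l$ and $p^i\le p^l$ coordinatewise. Then some smoothly variation independent $\phi$ with positive partial derivatives satisfies $\phi(p^i)=z_i$ for all $i$.*

*Proof.* Use the coordinates $y_a=\operatorname{logit}p_a$, and let $\mathbf 1$ be the vector of ones. Choose $\mu>0$ so small that the numbers $z_i'=z_i-\mu\mathbf 1^Ty^i$ satisfy the same strict inequalities. Choose $h>0$ so small that $y^i\le y^l+2h\mathbf 1$ only if $y^i\le y^l$. Define
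$$
\psi(y)=\max\big(\{\min_iz'_i\}\cup\{z_i':y^i\le y+h\mathbf 1\}\big).
$$
This function is bounded and coordinatewise nondecreasing, and it equals $z_l'$ when $\|y-y^l\|_\infty\le h$. Let $\tilde\psi$ be its convolution with a smooth density supported in $[-h,h]^K$. Then $\phi=\mu\mathbf 1^Ty+\tilde\psi(y)$ is smooth, has positive partial derivatives, and takes the required values.

For fixed $\theta$, each $p_a$ is an increasing affine function of $p_0$, so $\phi$ has positive derivative in $p_0$. At the lower end of the admissible interval for $p_0$, some risk tends to 0 and none tends to 1, so $\phi\to-\infty$. Likewise $\phi\to+\infty$ at the upper end. Hence $(\theta,\phi)$ is a diffeomorphism onto $\Theta\times\mathbb R$. ∎

Fix an integer $k\ge2$. A *cell* is a pair $(w,z)$ with $w\in\{1/k,\dots,1\}^{K-1}$ and $z\in\{1,\dots,k\}$. Each of the $k^K$ cells will have equal probability. We compare two hypotheses $\iota\in\{0,1\}$, under which
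$$
\theta_a=w_a/8+\iota\,\Delta\,1\{a=1\}
$$
for a small $\Delta>0$. Let $T_a^\iota$ be the affine map taking $p_0$ to $p_a$ in the cell under hypothesis $\iota$, with $T_0^\iota$ the identity. It depends on $\iota$ only when $a=1$.

Let $g(p)=\log p$ for the RR and $g(p)=p$ for the RD. Define the reference risks $\bar p=\bar p(w,z)$ by
$$
\bar p_a=T_a^0(\bar p_0),\qquad K^{-1}\sum_ag(\bar p_a)=g(1/2)+\frac z{32k}.
$$
Then $|g(\bar p_a)-g(1/2)|\le5/32$, so $\bar p_a\in[1/3,2/3]$. Put $c_1=1/(300K)$.

**Lemma S2.** *Suppose $V$ takes finitely many values, each assigned to a cell. Suppose that in cell $(w,z)$ we have $W=(1,w^T)^T$, $Z\in[z,z+1)$ and $\|p(V)-\bar p(w,z)\|_\infty\le c_1/k$, and that within each cell all risks are strictly increasing in $Z$. Then $\phi\{p(V)\}=Z$ for some $\phi$ as in Lemma S1.*

*Proof.* We check the hypothesis of Lemma S1. It is immediate within a cell. Suppose $p\le p'$ occur in distinct cells $(w,z)$ and $(w',z')$. We must show $z<z'$.

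Let $x$ and $x'$ be the vectors $g(\bar p)$ of the two cells. If $z\ne z'$, their coordinate averages differ by at least $1/(32k)$. If $w\ne w'$, some contrast $x_a-x_0$ differs by at least $1/(16k)$. In either case $\|x'-x\|_\infty\ge1/(32k)$.

Since $g$ is 4-Lipschitz on $[1/4,3/4]$, the inequality $p\le p'$ gives $x_a'-x_a\ge-8c_1/k$ for all $a$. If $z'\le z$, these differences have nonpositive sum. Then $\|x'-x\|_\infty\le8Kc_1/k<1/(32k)$, a contradiction. ∎

In all the constructions below, $e_a\ge1/(4K)$, $p_a\in[1/4,3/4]$, $\|\alpha\|\le1$ and $\|W\|\le K^{1/2}$. The coordinates of $w$ are independent, with variance at least $1/16$. Hence (2.2) holds for $\sigma\le\sigma_K$.

We place a prior on the laws under each hypothesis and write $\mathbb P_0,\mathbb P_1$ for the resulting distributions of the sample. The intercept of $\alpha_1$ is $\iota\Delta$. Since $|x|+|x-\Delta|\ge\Delta$, every estimator has maximum risk at least
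$$
\tfrac12\Delta\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}, \tag{S7}
$$
where TV denotes total variation distance.

## S4 Proofs of Theorems 4.1(b), 4.2 and 4.3

Let $Z=z$. Independently for each cell, draw a uniform sign $\xi$. Under both hypotheses set
$$
e_1=\frac{2+\xi}4,\qquad e_a=\frac{2-\xi}{4(K-1)}\quad(a\ne1).
$$
Under hypothesis 0 the risks are $\bar p$. Under hypothesis 1 they are
$$
p_a=T_a^1\{\bar p_0+\kappa(\xi+\tfrac12)\},\qquad\text{where }T_1^1(\bar p_0+\kappa)=\bar p_1 .
$$
Here $|\kappa|\le\Delta$, so $\|p-\bar p\|_\infty\le C\Delta$. By Lemma S2, all these laws lie in $\mathcal S$ when $\Delta\le c_2/k$, for a constant $c_2>0$.

For a single observation from a cell, $E(\xi\mid A=1)=1/2$ and $E(\xi\mid A=a)=-1/2$ for $a\ne1$. Because the maps $T_a^1$ are affine, this observation has the same distribution under both priors. For $m\ge2$ observations from a cell, the Kullback–Leibler divergence is at most $Cm\Delta^2$. This holds for each fixed $\xi$, and hence for the mixtures by joint convexity.

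Given the covariates, the cells are independent. The expected number of observations that share their cell with another is at most $n^2k^{-K}$. Pinsker's inequality therefore gives
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\Delta\,n\,k^{-K/2}. \tag{S8}
$$

*Proof of Theorem 4.1(b).* Take $k=\lceil2n^{2/(K+2)}\rceil$ and $\Delta=c/k$, with $c\le c_2$ so small that (S8) is at most $1/2$. Apply (S7). ∎

*Proof of Theorem 4.2.* Fix $t>0$, and take $\Delta=tn^{-1/2}$ and $k=\lfloor c_2/\Delta\rfloor$. For large $n$, (S8) is at most $Ct^2$. Suppose the estimators exist. Uniformity gives $\mathbb P_0(\hat\alpha_{10}>0)\to1/2$.

Under hypothesis 1, we have $\hat\alpha_{10}>0$ whenever $(\hat\alpha_{10}-\Delta)/\hat s>-t/L$ and $\hat s\le Ln^{-1/2}$. So $\liminf\mathbb P_1(\hat\alpha_{10}>0)\ge\Phi(t/L)$. Thus $\Phi(t/L)-1/2\le Ct^2$ for every $t>0$, which is false for small $t$. ∎

*Proof of Theorem 4.3.* Use only the $k$ cells with $z=1$, with equal probabilities, and let $\Delta$ be a small constant. Under each law these cells have distinct values of $\theta_1$. We can therefore choose a smooth function $\chi$ such that
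$$
\phi=\operatorname{logit}p_0+\operatorname{logit}p_1-\chi(\theta_1)
$$
equals $1=Z$ in every cell. This $\phi$ is smoothly variation independent because the log odds product is. The argument for (S8) gives $\mathrm{TV}\le C\Delta nk^{-1/2}$. Letting $k\to\infty$ in (S7) gives the lower bound $\Delta/2$ for every $n$. ∎

## S5 Proof of Theorem 4.1(a)

Fix an integer $r\ge1$. We make the hypotheses nearly indistinguishable from up to $r$ observations per cell. First we match the distributions of the exposures and outcomes listed in order of $Z$. Then we arrange that $Z$ reveals almost nothing beyond this order.

*Step 1: ordered samples span the whole space.* Let $\mathcal X=\{0,\dots,K-1\}\times\{0,1\}$. A *profile* is a step function $u\mapsto(e(u),s(u))$ on $(0,1]$. Here $e(u)$ is a probability vector with entries at least $1/(2K)$, and $s$ is nondecreasing with values in $[1/4,3/4]$.

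Given a profile, draw $r$ independent uniform variables and sort them as $u_1\le\dots\le u_r$. Then draw $A_i\sim e(u_i)$ and $Y_i^*\sim\mathrm{Bernoulli}\{s(u_i)\}$, all independently. Let $Q$ be the resulting distribution of $(A_i,Y_i^*)_{i\le r}$ on $\mathcal X^r$.

We claim that these distributions span $\mathbb R^{\mathcal X^r}$. Suppose $F$ is orthogonal to all of them. Consider a profile with $r$ steps of lengths $\ell_1,\dots,\ell_r$ and values $(e^i,s^i)$, where the $s^i$ range over disjoint increasing open intervals. Put $\pi_i=e^i\otimes\mathrm{Bernoulli}(s^i)$. Then $\langle F,Q\rangle$ is a homogeneous polynomial in the lengths. It vanishes on the open simplex, and so vanishes identically. Its coefficient of $\ell_1\cdots\ell_r$ is
$$
r!\,\langle F,\pi_1\otimes\dots\otimes\pi_r\rangle .
$$
Each $\pi_i$ ranges independently over a spanning subset of $\mathbb R^{\mathcal X}$. Hence $F=0$, proving the claim.

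Choose profiles $(e^{(j)},s^{(j)})$, $j=1,\dots,(2K)^r$, whose distributions $Q_j$ form a basis, and let $\bar Q$ be the average of the $Q_j$. There is $\epsilon_r>0$ with the following property:

> (P) If probability distributions $Q_j'$ satisfy $\mathrm{TV}(Q_j',Q_j)\le\epsilon_r$ for all $j$, then $\bar Q$ is a convex combination of them.

Indeed, the coordinates of $\bar Q$ depend continuously on the basis, so they stay positive under small perturbations. They sum to one because all the vectors have total mass one.

*Step 2: embedding the profiles in a cell.* Let $\nu=c_1/(2k)$ and $\Delta=c_r/k$, and let $M>r$ be an integer. Given a cell, a hypothesis $\iota$ and an index $j$, give each unit in the cell a *position* $m$, uniform on $\{1,\dots,M\}$. A unit at position $m$ has propensity scores $e^{(j)}(m/M)$ and risks
$$
p_a=T_a^\iota(\bar p_0+\nu s_m),\qquad s_m=s^{(j)}(m/M)+m/M^2 .
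$$
These risks are strictly increasing in $m$.

Rewrite them as $p_a=T_a^0(\bar p_0+\nu s_{a,m})$. Then $s_{a,m}=s_m$ unless $a=\iota=1$, in which case $|s_{1,m}-s_m|\le2\Delta/\nu=4c_r/c_1$. For small $c_r$ and large $M$, all the $s_{a,m}$ lie in $[0,1]$. Since $T_a^0$ has slope less than 2, we get $\|p-\bar p\|_\infty\le c_1/k$.

Because $T_a^0$ is affine, the outcome can be generated by drawing $Y^*\sim\mathrm{Bernoulli}(s_{A,m})$ and then
$$
Y\sim\mathrm{Bernoulli}\{T_A^0(\bar p_0+\nu Y^*)\}. \tag{S9}
$$
The rule (S9) does not depend on $\iota$, $j$ or $m$.

Let $Q'_{j\iota}$ be the distribution of $(A_i,Y_i^*)_{i\le r}$ for $r$ units sorted by position, with ties broken at random. Coupling $m=\lceil Mu\rceil$ gives
$$
\mathrm{TV}(Q'_{j\iota},Q_j)\le C_r(c_r+1/M),
$$
where $C_r$ depends only on $(K,r)$. Fix $c_r=c_r(K,r)$ so that this is at most $\epsilon_r$ for all large $M$. By (P) there are probability weights $\mu_{j\iota}$, depending on the cell, with $\sum_j\mu_{j\iota}Q'_{j\iota}=\bar Q$.

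Under hypothesis $\iota$, the prior draws $j$ from these weights independently in each cell. By (S9), the sorted sequence of $(A,Y)$ for $r$ units in a cell has the same distribution under both priors. Deleting units at random shows that the same is true for fewer than $r$ units.

*Step 3: hiding the positions.* Jakobsen (2015, Corollary 17) proves that, for every $M$ and $\epsilon'>0$, there are bounded random positive integers $\zeta_1<\dots<\zeta_M$ with the following property. For any two index sets $D,D'\subset\{1,\dots,M\}$ of the same size, the distributions of $(\zeta_m)_{m\in D}$ and $(\zeta_m)_{m\in D'}$ are within $\epsilon'$ in total variation.

Take $\epsilon'=1/M$ and rescale the sequence into $(0,1)$. Under both priors, draw an independent copy for each cell, independently of $j$, and give position $m$ the covariate value $Z=z+\zeta_m$. By Lemma S2, every law in the support of either prior belongs to $\mathcal S$.

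Condition on the cells of the $n$ observations. These have the same distribution under both hypotheses, and given them the data from different cells are independent. Consider a cell with $b\le r$ observations. Their positions are distinct except with probability at most $r^2/M$. Given distinct positions, the sorted values of $Z-z$ are independent of the exposures and outcomes, and their distribution is within $1/M$ of that of $(\zeta_1,\dots,\zeta_b)$.

The sorted data from the cell are therefore within $(r^2+1)/M$ of a product distribution which, by Step 2, is the same under both priors. By exchangeability, the unsorted data are a uniformly random permutation of the sorted data. At most $n$ cells are occupied, and the probability that some cell has more than $r$ observations is at most $n^{r+1}k^{-Kr}$. Hence
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le n^{r+1}k^{-Kr}+\frac{2n(r^2+1)}M .
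$$
Take $k=\lceil2n^{(r+1)/(rK)}\rceil$, so that the first term is at most $1/4$. Then take $M$ so large that the second is at most $1/4$. By (S7), the minimax risk is at least
$$
\Delta/4\ge(c_r/12)\,n^{-1/K-1/(rK)}.
$$
Choosing $r\ge1/(K\epsilon)$ completes the proof. ∎
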